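# Sharp Limits to the Approximation of Positively Correlated Normal Vectors by Partial Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial sums of independent random variables serve as right-hand sides in probabilistic constraints, and it has been suggested that their limits include the normal distributions with nonnegative correlations. We determine how badly this can fail. In dimension $m=q^2$, where $q\ge17$ is prime, we construct a nondegenerate normal vector $Z$ with unit variances and positive correlations. For $m^{-1/12}\le\eta\le1$, any vector of sums of increasing functions of independent variables is within root mean square distance $\eta$ of $Z$ with probability at most $1/e+O(\eta)$. This holds under every coupling, and also for weak limits. The constant is best possible, because shifted nonnegative combinations of Poisson variables approach it for every target distribution. For distributions obtained by repeatedly mixing stochastically ordered pairs, the best constant is $\sqrt2-1$. For arbitrary increasing functions of independent variables it lies between these two values.

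**Keywords:** Probabilistic constraints, partial sums, Poisson distribution, normal distribution, association, stochastic order.

**AMS subject classification:** 90C15, 60E15, 60G50

## 1 Introduction

We are concerned with the modeling of the random right-hand side in the problem

$$
\begin{array}{rl}\min & c^Tx\\ \text{subject to} & \mathbf P(Tx\ge\xi)\ge p\\ & x\in\mathcal D,\end{array}\tag{1}
$$

where $\mathcal D$ is a polyhedron and $\xi$ has $m$ dependent components. Liu and Prékopa [10] take for $\xi$ a vector of partial sums

$$
Y_i=\sum_{k=1}^r a_{ik}X_k,\qquad i=1,\dots,m,\tag{2}
$$

where $a_{ik}\in\{0,1\}$ and the $X_k$ are independent 0–1, binomial or Poisson variables. Their solution method rests on the inequality

$$
\mathbf P(Y\le y)\ge\prod_{i=1}^m\mathbf P(Y_i\le y_i).\tag{3}
$$

They prove it by conditioning on one 0–1 variable at a time and passing to limits. They then suggest that normal distributions with nonnegative correlations arise as such limits too. We ask how far the model, and the conditioning argument, can be extended in this direction.

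Throughout, "increasing" means nondecreasing in the componentwise order. A random vector is *associated* if any two bounded increasing functions of it are nonnegatively correlated. Association implies (3). Increasing functions of independent variables are associated, by Harris (1960) and Esary, Proschan and Walkup (1967). For normal vectors with nonnegative correlations, (3) is due to Slepian (1962) and association to Pitt (1982).

The suggestion in [10] cannot hold exactly. The central limit theorem produces from (2) covariance matrices of the form $AA^T$ with $A\ge0$, and for $m\ge5$ not every nonnegative covariance matrix has this form [11], [12]. This leaves open whether other summands, nonlinear functions or non-normal limits give good approximations.

The closest earlier results are those of Kahn [8] and Gladkov [6]. Kahn showed that the associated distribution on $\{0,1\}^3$ with mass $1/3$ at $000$ and $1/6$ at each of $100,010,001,111$ is not the distribution of an increasing function of finitely many independent 0–1 variables. Gladkov showed that it is not a limit of such distributions. The example is, however, within total variation distance $5/54$ of one. To see this, take three independent 0–1 variables of mean $1/3$ and replace every outcome with two ones by $111$.

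We study two enlargements of (2).

**Definition 1.1.** *A random vector $Y$, or its distribution, is additive if*
$$Y_i=\sum_{k=1}^r f_{ik}(X_k),\qquad i=1,\dots,m,$$
*where the $X_k$ are independent real random variables and the $f_{ik}$ are increasing functions.*

The number and the distributions of the $X_k$ are unrestricted. Next, write $\mu_0\preceq\mu_1$ if there are random vectors $X\le X'$ with distributions $\mu_0,\mu_1$.

**Definition 1.2.** *The ordered mixtures form the smallest class of distributions on $\mathbf R^m$ that contains the point masses and, with any two members $\mu_0\preceq\mu_1$, contains $(1-t)\mu_0+t\mu_1$ for $0\le t\le1$.*

Conditioning as in [10] shows that every increasing function of finitely many independent 0–1 variables has an ordered mixture as its distribution. Increasing Borel functions of finitely many independent real variables give weak limits of ordered mixtures. Indeed, write the variables as increasing functions of uniform ones, approximate these using finitely many binary digits, and recall that an increasing function on the open cube is almost everywhere continuous.

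Let $\|y\|=(m^{-1}\sum y_i^2)^{1/2}$. For $m=q^2$, $q\ge17$ prime, we construct a normal vector $Z$ with unit variances and positive correlations such that, under every coupling and for $m^{-1/12}\le\eta\le1$,

$$
\mathbf P(\|Y-Z\|\le\eta)\le
\begin{cases}1/e+C\eta&\text{for weak limits of additive vectors},\\ \sqrt2-1+C\eta&\text{for weak limits of ordered mixtures.}\end{cases}
$$

Here and below $C$ is an absolute constant that may change between occurrences. Both leading constants can be approached for every target distribution. Thus, in the worst case over all dimensions, positively correlated normal distributions are as hard to approximate as arbitrary ones. In the setting of Kahn and Gladkov we obtain associated examples at distances approaching at least $2-\sqrt2=0.585\ldots$, and show that no example exceeds $1-1/e=0.632\ldots$.

Section 2 constructs $Z$. Sections 3 and 4 prove the two bounds. Section 5 shows that the constants are best possible and treats 0–1 vectors. Section 6 illustrates the constructions.

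## 2 Construction of the normal distribution

Inner products and $p$-norms of vectors and matrices are defined by averaging over the entries, and $\|\cdot\|=\|\cdot\|_2$. Thus $\|\cdot\|_1\le\|\cdot\|$ and $\langle xx^T,yy^T\rangle=\langle x,y\rangle^2$. We write $\mathbf 1$ for the vector of ones and $\bar y=\langle y,\mathbf 1\rangle$. Joint distributions with a common marginal will be realized on one probability space without further comment.

### 2.1 A subspace far from the nonnegative orthant

Let $q\ge17$ be prime, and index the $m=q^2$ components by pairs $(a,b)$ of residues modulo $q$. Put

$$
\chi_t(a,b)=e^{2\pi\mathrm i(at+bt^2)/q},\qquad
V=\Big\{\operatorname{Re}\sum_{t=1}^{q-1}c_t\chi_t\ \Big|\ c_t\in\mathbf C\Big\}.
$$

The characters $\chi_t,\overline{\chi_t}$, $1\le t\le q-1$, are distinct and nonconstant. Hence $V\perp\mathbf 1$, and the vectors $\sqrt2\operatorname{Re}\chi_t$, $\sqrt2\operatorname{Im}\chi_t$ form an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $V$, where $n=2(q-1)$.

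Let $V\otimes V$ be the space of matrices whose rows and columns all lie in $V$. Let $\Pi$ and $Q$ be the orthogonal projections onto $V^\perp$ and $(V\otimes V)^\perp$. The next lemma uses a classical fourth moment argument (see Rudin [14]).

**Lemma 2.1.** *We have*
$$\|y\|\le7\|\Pi y\|\quad\text{if } y\ge0\text{ or }y\le0,\tag{4}$$
$$\|M\|\le8\|M\|_1+9\|QM\|\quad\text{for every } m\times m\text{ matrix }M.\tag{5}$$

*Proof.* Let $f=\sum c_t\chi_t$ and $v=\operatorname{Re}f$. The residues $s+t$ and $s^2+t^2$ determine the unordered pair $s,t$. Therefore

$$
\|v\|_4^4\le\|f^2\|^2=\sum_t|c_t|^4+4\sum_{s<t}|c_sc_t|^2\le2\Big(\sum_t|c_t|^2\Big)^2=8\|v\|^4.
$$

Hölder's inequality $\|v\|^6\le\|v\|_1^2\|v\|_4^4$ gives $\|v\|\le3\|v\|_1$. Applying this to $v=y-\Pi y$, we get $\|y\|\le3\|y\|_1+4\|\Pi y\|$. If $y$ has constant sign, then $\|y\|_1=|\langle\Pi y,\mathbf 1\rangle|\le\|\Pi y\|$. This proves (4).

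For $M\in V\otimes V$, use the fourth moment bound on the rows, then Minkowski's inequality, then the bound on the columns:

$$
\|M\|_4^4\le\frac8m\sum_i\Big(\frac1m\sum_jM_{ij}^2\Big)^2\le8\Big(\frac1m\sum_j\|M_{\cdot j}\|_4^2\Big)^2\le64\|M\|^4.
$$

Hence $\|M\|\le8\|M\|_1$. For general $M$, apply this to $M-QM$. □

### 2.2 The random vector

Let $g_0,\dots,g_n$ and the $m$ components of $g'$ be independent standard normal variables. With $\delta=2/\sqrt q<1/2$, define

$$
W=\frac1{\sqrt n}\sum_{j=1}^ng_j\varphi_j,\qquad Z=\sqrt{1-2\delta}\,W+\sqrt\delta\,(g_0\mathbf 1+g').\tag{6}
$$

The vector $U=W/\|W\|$ is uniform on the unit sphere $\mathbb S$ of $V$.

**Lemma 2.2.** *The normal vector $Z$ is nondegenerate and has unit variances and positive correlations. If $m^{-1/12}\le\eta\le1$, then*
$$\mathbf P(\|Z-W\|>\eta)\le8\eta,\qquad\mathbf P(\|Z-U\|>2\eta)\le10\eta.$$

*Proof.* We have $\mathbf EW_iW_j=(q-1)^{-1}\operatorname{Re}\sum_{t=1}^{q-1}\chi_t(i-j)$, which is $1$ for $i=j$. For $i\ne j$, the sum with the term $t=0$ added is zero or a quadratic Gauss sum of modulus $\sqrt q$. Thus
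$$|\mathbf EW_iW_j|\le\frac1{\sqrt q-1}<\delta.$$
This gives the assertions on variances and correlations. The term $g'$ ensures nondegeneracy.

Next, $\mathbf E\|Z-W\|^2\le4\delta^2+2\delta\le4\delta\le8\eta^3$. Also $\|W-U\|\le|\|W\|^2-1|$, so $\mathbf E\|W-U\|^2\le2/n\le2\eta^3$. Apply Markov's inequality to both. □

In the rest of this section and in Sections 3 and 4 we fix
$$m^{-1/12}\le\eta\le1,\qquad\varepsilon=4\eta.$$
Note that $n\ge\varepsilon^{-2}$.

**Lemma 2.3.** *Suppose that $\mathbf P(\|Y-U\|\le\varepsilon)\le\gamma$ under every coupling, whenever the distribution of $Y$ belongs to a class $\mathcal C$. Then $\mathbf P(\|Y-Z\|\le\eta)\le\gamma+10\eta$ under every coupling, whenever it belongs to the weak closure of $\mathcal C$.*

*Proof.* By Skorokhod's representation theorem there is $Y'$ with distribution in $\mathcal C$ for which $\mathbf P(\|Y'-Y\|>\eta)$ is arbitrarily small. Use Lemma 2.2 and the triangle inequality. □

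### 2.3 Normal limits of partial sums

A single convex constraint distinguishes $Z$ from all the distributions supplied by the central limit theorem.

**Theorem 2.1.** *Let $Y$ be normal with unit variances and covariance matrix $AA^T$, where $A\ge0$. Then*
$$\mathbf P(\|\Pi Y\|\le\eta)\le12\eta,\qquad\text{whereas}\qquad\mathbf P(\|\Pi Z\|\le\eta)\ge1-8\eta.$$

*Proof.* Let $a_k$ be the columns of $A$, and let $s_j$ be the variances of $\Pi Y$ along its orthonormal principal axes. By (4),
$$\sum_js_j=\sum_k\|\Pi a_k\|^2\ge\frac1{49}\sum_k\|a_k\|^2=\frac1{49}.$$
Hence $\mathbf Ee^{-\|\Pi Y\|^2/(2\eta^2)}\le\prod_j(1+s_j/\eta^2)^{-1/2}\le7\eta$. The first bound follows because $7\sqrt e<12$. The second follows from Lemma 2.2, since $\Pi W=0$. □

Non-normal models can do better, as the following sections show.

## 3 The case of sums of independent random variables

A *chain* is a set of pairwise comparable vectors. An additive vector is a sum of independent vectors whose supports are chains. Put

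$$
\rho=28\varepsilon,\qquad G=\{y\mid\|\Pi y\|\le2\varepsilon\},\qquad\mathcal J=\{y\ge0\mid\|y\|>\rho\}.
$$

The set $\mathcal J$ is closed under addition. By (4),

$$
\text{comparable points of }G\text{ are at distance at most }\rho.\tag{7}
$$

We need two lemmas. The first adapts Esseen's proof [4] of the Kolmogorov–Rogozin inequality.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_r$ be independent vectors whose supports are chains. Suppose that $Y=\sum\zeta_k$ satisfies $\mathbf P(\|\Pi Y\|\le\varepsilon)\ge1/e$. Then there are points $v_k$ in the respective supports such that*
$$\sum_k\mathbf E\min\{1,\|\zeta_k-v_k\|^2/\rho^2\}\le K,\qquad K=(e\pi)^3.$$

*Proof.* Let $\zeta_k'$ be an independent copy of $\zeta_k$. Let $\nu$ be the sum of the distributions of the vectors $\Pi(\zeta_k-\zeta_k')/\varepsilon$, and put $D=\int\min\{1,\|x\|^2\}\,d\nu$. We show that $D\le K$, and may assume $D>0$.

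Let $\theta$ be a standard normal vector for our inner product, and let $\phi_k$ be the characteristic function of $\Pi\zeta_k/\varepsilon$. Since $|\phi_k|\le\exp(-(1-|\phi_k|^2)/2)$,

$$
e^{-3/2}\le\mathbf Ee^{-\|\Pi Y\|^2/(2\varepsilon^2)}=\mathbf E\prod_k\phi_k(\theta)\le\mathbf E\exp\Big(-\frac12\int(1-\cos\langle\theta,x\rangle)\,d\nu\Big).
$$

Apply Jensen's inequality with the probability measure $\min\{1,\|x\|^2\}\,d\nu/D$. With $g$ standard normal, this gives

$$
e^{-3/2}\le\sup_{s>0}\mathbf E\exp\Big(-\frac D2\,\frac{1-\cos sg}{\min\{1,s^2\}}\Big).\tag{8}
$$

A unimodal density $f$ satisfies $\sum_jf(x+2\pi j)\le\max f+1/(2\pi)$. Hence the density of $R=\operatorname{dist}(sg,2\pi\mathbf Z)/\min\{1,s\}$ is at most
$$2\min\{1,s\}\Big(\frac1{s\sqrt{2\pi}}+\frac1{2\pi}\Big)<2.$$
Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the expectation in (8) is at most
$$\mathbf Ee^{-DR^2/\pi^2}\le2\int_0^\infty e^{-Dt^2/\pi^2}dt=\pi^{3/2}D^{-1/2}.$$
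Thus $D\le K$.

By (4), $\|\zeta_k-\zeta_k'\|/\rho\le\|\Pi(\zeta_k-\zeta_k')\|/\varepsilon$. So the required inequality holds with $\zeta_k'$ in place of $v_k$. Choose for $v_k$ a value of $\zeta_k'$ at which the conditional expectation of the $k$th term does not exceed its mean. □

The second lemma is a chain argument in the tradition of Erdős [2]. The constant $1/e$ occurs for a similar reason in the point probability bounds of Fox, Kwan and Sauermann [5].

**Lemma 3.2.** *Let $J$ be a compound Poisson vector with $N$ jumps, each in $\mathcal J\cup(-\mathcal J)$. Then for every $x\in\mathbf R^m$,*
$$\mathbf P(x+J\in G,\ N\ge1)\le1/e.$$

*Proof.* Write $J=J_+-J_-$, where $J_\pm$ are independent compound Poisson vectors with $N_\pm$ jumps, all in $\mathcal J$. Condition on $J_-$ and on the infinite sequence of potential jumps of $J_+$. By (7), at most one value of $N_+$ puts $x+J$ in $G$. Therefore

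$$
\mathbf P(x+J\in G,\ N_+\ge1)\le\sup_{j\ge1,\ \lambda\ge0}\frac{\lambda^je^{-\lambda}}{j!}=\frac1e.
$$

The same holds with $N_-$ in place of $N_+$.

Again by (7), $G$ cannot meet both $x+\mathcal J$ and $x-\mathcal J$. If it misses $x-\mathcal J$, the event in the lemma implies $N_+\ge1$. If it misses $x+\mathcal J$, the event implies $N_-\ge1$. □

**Theorem 3.1.** *Let $Z$ be given by (6), and let the distribution of $Y$ be a weak limit of additive distributions. Then, under every coupling and for $m^{-1/12}\le\eta\le1$,*
$$\mathbf P(\|Y-Z\|\le\eta)\le\frac1e+C\eta.$$

*Proof.* By Lemma 2.3 it suffices to prove $\mathbf P(\|Y-U\|\le\varepsilon)\le1/e+C\varepsilon$ for additive $Y$. We may assume that this probability is at least $1/e$ and that $\varepsilon$ is below a suitable absolute constant.

Apply Lemma 3.1 and subtract $v_k$ from the $k$th summand. Then $Y=y_0+\sum\zeta_k$, where $y_0$ is constant and every value of every $\zeta_k$ is nonnegative or nonpositive. With $p_k=\mathbf P(\|\zeta_k\|>\rho)$,

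$$
\sum_kp_k\le K,\qquad\sum_k\mathbf E\big[\|\zeta_k\|^2;\ \|\zeta_k\|\le\rho\big]\le K\rho^2.
$$

Put $\beta=16K\rho\le1/2$ and $H=\{k\mid p_k>\beta\}$. Then $|H|\le1/(16\rho)$.

*Step 1: Poisson approximation outside $H$.* For $k\notin H$ write
$$\zeta_k=(1-B_k)S_k+B_kJ_{k1}.$$
Here $B_k$ is a 0–1 variable of mean $p_k$, and $S_k$ has the distribution of $\zeta_k$ given $\|\zeta_k\|\le\rho$. The vectors $J_{k1},J_{k2},\dots$ have the distribution of $\zeta_k$ given $\|\zeta_k\|>\rho$, and are not needed if $p_k=0$. All these variables are independent.

As in Le Cam [9], couple each $B_k$, independently of everything else, with a Poisson variable $N_k$ of mean $p_k$ so that $\mathbf P(B_k\ne N_k)\le p_k^2$. Define

$$
S=\sum_{k\notin H}S_k,\qquad J=\sum_{k\notin H}\sum_{j=1}^{N_k}J_{kj},\qquad Y'=y_0+\sum_{k\in H}\zeta_k+S+J.
$$

Outside an event of probability $K\beta$ or less, $Y'-Y=\sum_{k\notin H}B_kS_k$. We have $\sum_{k\notin H}\mathbf E\|S_k\|^2\le2K\rho^2$. By independence and the Cauchy–Schwarz inequality, with all sums over $k\notin H$,

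$$
\begin{aligned}
\mathbf E\Big(\sum B_k\|S_k\|\Big)^2&\le\sum p_k\mathbf E\|S_k\|^2+\Big(\sum p_k\mathbf E\|S_k\|\Big)^2\\
&\le(1+K)\sum p_k\mathbf E\|S_k\|^2\le2K(1+K)\beta\rho^2\le C\varepsilon^3.
\end{aligned}
$$

Thus $\mathbf P(\|Y'-Y\|>\varepsilon)\le C\varepsilon$. It remains to bound the probability of
$$\mathcal E=\{\|Y'-U\|\le2\varepsilon\}\subseteq\{Y'\in G\}.$$

*Step 2: At least one jump.* Let $N=\sum_{k\notin H}N_k$. The compound Poisson vector $J$ is independent of $Y'-J$. Lemma 3.2 gives $\mathbf P(\mathcal E,\ N\ge1)\le1/e$.

*Step 3: No jump.* For $k\in H$, call a point $z$ *frequent* if $\mathbf P(\|\zeta_k-z\|\le\rho)\ge\varepsilon^2$. Condition on $Y'-\zeta_k$. By (7), the values of $\zeta_k$ that put $Y'$ in $G$ form a set of diameter at most $\rho$. If this set contains a point that is not frequent, its probability is less than $\varepsilon^2$. Hence

$$
\mathbf P(Y'\in G,\ \zeta_k\text{ is not frequent for some }k\in H)\le|H|\varepsilon^2\le\varepsilon.\tag{9}
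$$

For each $k\in H$, a maximal set of frequent points with mutual distances greater than $2\rho$ has at most $\varepsilon^{-2}$ elements. So if all $\zeta_k$, $k\in H$, are frequent, their sum is within $2\rho|H|\le1/8$ of one of at most $\varepsilon^{-2|H|}\le\varepsilon^{-1/\varepsilon}$ fixed points. Moreover,

$$
\mathbf P(\|S-\mathbf ES\|>1/8)\le128K\rho^2.\tag{10}
$$

On $\mathcal E\cap\{N=0\}$, outside the events in (9) and (10), $U$ therefore lies in one of at most $\varepsilon^{-1/\varepsilon}$ fixed balls of radius $1/4+2\varepsilon\le1/2$.

If such a ball contains $u_0\in\mathbb S$, its intersection with $\mathbb S$ lies in the cap $\{u\mid\langle u,u_0\rangle\ge1/2\}$. This cap has probability at most $e^{-n/8}$ [1, Lemma 2.2]. Since $n\ge\varepsilon^{-2}$, the balls together have probability at most
$$\exp\big(\varepsilon^{-1}\ln(1/\varepsilon)-\varepsilon^{-2}/8\big)\le\varepsilon.$$
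Thus $\mathbf P(\mathcal E,\ N=0)\le C\varepsilon$, which completes the proof. □

## 4 The case of ordered mixtures

Gladkov [6] considers a product measure on a discrete cube that is partitioned into a lower set, an upper set and pairwise incomparable middle pieces. If these have probabilities $a,b,c_1,\dots,c_k$, he proves

$$
ab\ge\sum_{i<j}c_ic_j.\tag{11}
$$

He also observes that many equally likely middle pieces then have total probability at most $\sqrt2-1+o(1)$.

We cannot apply this directly, because association prevents the typical values of $Z$ from splitting into small incomparable pieces. We use the quadratic form behind (11), but replace the label of a piece by the matrix $yy^T$. Inequality (5) controls how this label changes along increasing moves.

Assume $\tau=15\varepsilon\le1$. Let $F=\{y\mid\operatorname{dist}(y,\mathbb S)\le\varepsilon\}$, and partition $\mathbf R^m$ into

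$$
\Omega_-=\mathbf R^m\setminus(F+\mathbf R^m_+),\qquad\Omega_0=(F+\mathbf R^m_+)\cap(F-\mathbf R^m_+),\qquad\Omega_+=(F+\mathbf R^m_+)\setminus\Omega_0.
$$

Then $\Omega_-$ is a lower set and $\Omega_+$ is an upper set. If $x\le y\le x'$ with $x,x'\in F$, then $\|y-x\|\le\|x'-x\|\le14\varepsilon$ by (4). Hence every $y\in\Omega_0$ is within $\tau$ of some $u\in\mathbb S$, and

$$
\|y\|\le2,\qquad|\bar y|\le\tau,\qquad\|yy^T-uu^T\|\le3\tau.\tag{12}
$$

Define

$$
\psi(y)=1_{\Omega_0}(y)\,yy^T,\qquad\kappa(y)=\big(1_{\Omega_-}(y),1_{\Omega_+}(y)\big),\qquad h(y)=\max\{-\tau,\min\{\tau,\bar y\}\}.
$$

By (12), $\|Q\psi\|\le3\tau$ everywhere, and $\|\psi\|$ differs from $1$ by at most $3\tau$ on $\Omega_0$. The values of $\kappa$ are measured in the ordinary Euclidean norm $|\cdot|$.

**Lemma 4.1.** *Let $\mu_0\preceq\mu_1$ and write $\Delta f=\int f\,d\mu_1-\int f\,d\mu_0$. Then*
$$\|\Delta\psi\|\le(1+42\tau)|\Delta\kappa|+32|\Delta h|+9\|\Delta Q\psi\|.$$

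*Proof.* Take $X\le X'$ with distributions $\mu_0,\mu_1$. Put
$$\alpha_-=\mathbf P(X\in\Omega_-,\ X'\notin\Omega_-),\qquad\alpha_+=\mathbf P(X\notin\Omega_+,\ X'\in\Omega_+).$$
Then $|\Delta\kappa|^2=\alpha_-^2+\alpha_+^2$. We have $\Delta\psi=M_--M_++M_0$, where

$$
\begin{aligned}
M_-&=\mathbf E[\psi(X');\ X\in\Omega_-,\ X'\in\Omega_0],\\
M_+&=\mathbf E[\psi(X);\ X\in\Omega_0,\ X'\in\Omega_+],\\
M_0&=\mathbf E[\psi(X')-\psi(X);\ X,X'\in\Omega_0].
\end{aligned}
$$

The matrices $M_\pm$ are positive semidefinite, so $\langle M_-,M_+\rangle\ge0$. Since $\|M_\pm\|\le(1+3\tau)\alpha_\pm$,

$$
\|M_--M_+\|\le(1+3\tau)|\Delta\kappa|.\tag{13}
$$

For $x\le x'$ in $\Omega_0$, (12) gives
$$\|x'x'^T-xx^T\|_1\le(\|x\|_1+\|x'\|_1)\|x'-x\|_1\le4(h(x')-h(x)).$$
As $h$ is increasing, it follows that $\|M_0\|_1\le4\Delta h$. Also
$$\|QM_0\|\le\|\Delta Q\psi\|+3\tau(\alpha_-+\alpha_+).$$
Now (5) yields
$$\|M_0\|\le32\Delta h+9\|\Delta Q\psi\|+27\sqrt2\,\tau|\Delta\kappa|.$$
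Adding (13) proves the lemma. □

**Theorem 4.1.** *Let $Z$ be given by (6), and let the distribution of $Y$ be a weak limit of ordered mixtures. Then, under every coupling and for $m^{-1/12}\le\eta\le1$,*
$$\mathbf P(\|Y-Z\|\le\eta)\le\sqrt2-1+C\eta.$$
*In particular, this holds for increasing Borel functions of finitely many independent real variables, and for their weak limits.*

*Proof.* We may assume $\tau\le1$. By Lemma 2.3 it suffices to bound $c=\mathbf P(\mathcal E)$, where $\mathcal E=\{\|Y-U\|\le\varepsilon\}$ and the distribution $\mu$ of $Y$ is an ordered mixture.

For a bounded function $f$ with values in a Euclidean space, let $\sigma_\mu(f)^2$ be its mean squared distance from its mean under $\mu$. If $\mu=(1-t)\mu_0+t\mu_1$, then

$$
\sigma_\mu(f)^2=(1-t)\sigma_{\mu_0}(f)^2+t\,\sigma_{\mu_1}(f)^2+t(1-t)\|\Delta f\|^2.
$$

Thus $\sigma_\mu(f)$ is the length of a nonnegative vector in $\mathbf R^3$. By Lemma 4.1 and the triangle inequality, the relation

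$$
\sigma_\mu(\psi)\le(1+42\tau)\sigma_\mu(\kappa)+32\sigma_\mu(h)+9\sigma_\mu(Q\psi)
$$

passes from $\mu_0\preceq\mu_1$ to their mixtures. It holds for point masses, and hence for all ordered mixtures. Since $\sigma_\mu(\kappa)\le1$, $\sigma_\mu(h)\le\tau$ and $\sigma_\mu(Q\psi)\le3\tau$, we obtain

$$
\sigma_\mu(\psi)^2\le\sigma_\mu(\kappa)^2+C\varepsilon.\tag{14}
$$

Let $a,s,b$ be the $\mu$-probabilities of $\Omega_-,\Omega_0,\Omega_+$. Then

$$
\sigma_\mu(\kappa)^2=a+b-a^2-b^2\le\frac{1-s^2}2.\tag{15}
$$

On $\mathcal E$ we have $Y\in\Omega_0$ and $\|\psi(Y)-UU^T\|\le3\tau$. With $U'$ an independent copy of $U$,
$$\|\mathbf E[UU^T;\mathcal E]\|^2\le\mathbf E\langle U,U'\rangle^2=1/n\le\varepsilon^2.$$
The rest of the event $\{Y\in\Omega_0\}$ has probability $d=s-c\in[0,1]$. Therefore $\|\mathbf E\psi(Y)\|\le d+\varepsilon+3\tau$. Since $\mathbf E\|\psi(Y)\|^2\ge s-6\tau$,

$$
\sigma_\mu(\psi)^2\ge s-d^2-C\varepsilon.\tag{16}
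$$

Relations (14)–(16) give $(1+c+d)^2\le2+2d^2+C\varepsilon$. As $2d(1+c)\ge d^2$, this implies $(1+c)^2\le2+C\varepsilon$. Hence $c\le\sqrt2-1+C\varepsilon$. □

## 5 Sharpness of the bounds

### 5.1 Approximation of an arbitrary distribution

We first show that (11) is a sufficient condition for being an ordered mixture.

**Lemma 5.1.** *Suppose that $z_-\le z_j\le z_+$ for $j=1,\dots,k$. Let a distribution be formed by placing masses $a,c_1,\dots,c_k,b$ at $z_-,z_1,\dots,z_k,z_+$. If (11) holds, it is an ordered mixture.*

*Proof.* We use induction on the number of positive $c_j$. If there is at most one, the distribution is supported on a finite chain. Such a distribution is an ordered mixture, as one sees by splitting off the lowest point repeatedly.

Otherwise suppose $c_1,c_2>0$, so that $a,b>0$. Put $c=\sum c_j$, $x=a+c-c_2$ and $y=b+c-c_1$. For $t_0=-c_1/x\le t\le t_1=c_2/y$, define $\mu_t$ by

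$$
a(t)=a-tx,\quad c_1(t)=c_1+tx,\quad c_2(t)=c_2-ty,\quad b(t)=b+ty,
$$

leaving the other masses unchanged. The two sides of (11) change, respectively, by
$$t(ay-bx)-t^2xy\qquad\text{and}\qquad t\big(x(c-c_1)-y(c-c_2)\big)-t^2xy.$$
These are equal by the choice of $x$ and $y$, so (11) holds throughout the interval.

In the interior of the interval, $a(t)b(t)\ge c_1(t)c_2(t)>0$. By continuity, $a(t)$ and $b(t)$ are nonnegative on the whole interval, and each $\mu_t$ is a probability distribution. The distributions $\mu_{t_0}$ and $\mu_{t_1}$ have fewer positive $c_j$, so they are ordered mixtures. Increasing $t$ moves mass upward, so $\mu_{t_0}\preceq\mu_{t_1}$. The given distribution is a mixture of these two. □

**Theorem 5.1.** *Let $\xi$ be any random vector and let $\eta,\gamma>0$.*

*(a) There is a vector $Y=z_-+AX$, with $z_-$ constant, $A\ge0$ and independent Poisson variables $X_j$, that can be coupled with $\xi$ so that $\mathbf P(\|Y-\xi\|\le\eta)\ge1/e-\gamma$.*

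*(b) There is a vector $Y$, distributed as an ordered mixture, that can be coupled with $\xi$ so that $\mathbf P(\|Y-\xi\|\le\eta)\ge\sqrt2-1-\gamma$.*

*If $\xi$ takes finitely many values, both assertions hold with $\eta=\gamma=0$.*

*Proof.* By truncation and rounding it suffices to prove the last sentence. Let $\xi$ take the values $z_1,\dots,z_k$ with probabilities $\pi_1,\dots,\pi_k$. Choose $z_\pm$ with $z_-\le z_j\le z_+$ for all $j$. If $\mathbf P(Y=z_j)\ge c\pi_j$ for all $j$, there is a coupling with $\mathbf P(Y=\xi)\ge c$.

For (a), let $X_j$ have mean $\pi_j$ and put $Y=z_-+\sum_j(z_j-z_-)X_j$. With probability $\pi_j/e$ we have $X_j=1$ and all other variables zero, and then $Y=z_j$.

For (b), put $c=\sqrt2-1$, $c_j=c\pi_j$ and $a=b=c/\sqrt2$. These masses sum to one, and $ab=c^2/2\ge\sum_{i<j}c_ic_j$. Apply Lemma 5.1. □

Thus neither leading constant in Theorems 3.1 and 4.1 can be lowered by any other choice of target, normal or not.

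### 5.2 Associated 0–1 random vectors

For a class $\mathcal C$ of distributions, let
$$d(\mathcal C)=\sup_\nu\ \inf_{\mu\in\mathcal C}\ d_{TV}(\mu,\nu).$$
Here $\nu$ ranges over the associated distributions on $\{0,1\}^\ell$, for all $\ell$, and $\mu$ has the same dimension as $\nu$.

**Corollary 5.1.**

*(a) For partial sums (2) of independent 0–1 variables, $d(\mathcal C)=1-1/e$. The value is the same for all additive distributions.*

*(b) For ordered mixtures, $d(\mathcal C)=2-\sqrt2$.*

*(c) For increasing functions of finitely many independent 0–1 variables, $2-\sqrt2\le d(\mathcal C)\le1-1/e$.*

*Proof.* For the upper bounds use Theorem 5.1 with $z_-=0$. The matrix $A$ then has 0–1 entries, and Poisson variables are total variation limits of sums of independent 0–1 variables. This gives the upper bounds in (a) and (b). The one in (c) follows from (a).

For the lower bounds let $\eta=m^{-1/12}$. Choose an integer $L$ with $\mathbf P(\max_i|Z_i|>L\eta)\le\eta$. The vector $\xi$ with components
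$$\xi_{ij}=1_{\{Z_i\ge j\eta\}},\qquad-L<j\le L,$$
is an increasing function of $Z$, so it is associated by Pitt's theorem [13]. The affine map $\Lambda(x)_i=\eta(\sum_jx_{ij}-L)$ is increasing, and it preserves both additive distributions and ordered mixtures. Moreover, $\|\Lambda(\xi)-Z\|\le\eta$ with probability at least $1-\eta$. Under any coupling, therefore,
$$\mathbf P(Y=\xi)\le\mathbf P(\|\Lambda(Y)-Z\|\le\eta)+\eta.$$
Apply Theorems 3.1 and 4.1 and let $q\to\infty$. This gives the lower bounds in (a) and (b). The one in (c) follows from (b). □

## 6 Numerical examples

To illustrate Lemma 5.1, take $(a,c_1,c_2,c_3,b)=\frac17(3,1,1,1,1)$, for which (11) is an equality. The first step of the induction gives

$$
\frac17(3,1,1,1,1)=\frac58\cdot\frac1{35}(20,0,8,5,2)+\frac38\cdot\frac1{21}(4,8,0,3,6).
$$

The two distributions on the right are stochastically ordered, and each again satisfies (11) with equality.

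Next let the right-hand side of (1) consist of $k$ equally likely scenarios. Replacing the Poisson variables in Theorem 5.1(a) by 0–1 variables of mean $1/k$ reproduces the scenario with probability at least $(1-1/k)^{k-1}$. Lemma 5.1, with $a=b$ and equality in (11), gives at least $1/(1+\sqrt{2-2/k})$.

| $k$ | Additive model | Ordered mixture |
|---|---|---|
| 2 | 0.5000 | 0.5000 |
| 3 | 0.4444 | 0.4641 |
| 10 | 0.3874 | 0.4271 |
| 100 | 0.3697 | 0.4154 |
| $\infty$ | 0.3679 | 0.4142 |

Table 1. Agreement probabilities attainable for any $k$ equally likely scenarios.

These constructions make no use of positive dependence. By Theorems 3.1 and 4.1, the last row is nevertheless optimal for the normal vectors (6) when $m\to\infty$ and $m^{-1/12}\le\eta\to0$.

## 7 Conclusion

The product inequality (3) holds for every normal distribution with nonnegative correlations, but the partial sum model cannot approximate all of them. Even with arbitrary independent variables, nonlinear increasing summands and weak limits, the agreement probability that can be guaranteed in all dimensions and at all tolerances is exactly $1/e$. For ordered mixtures it is exactly $\sqrt2-1$. Both values are the same as for arbitrary target distributions.

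The bounds concern couplings and total variation, and we make no claim about the uniform distance between c.d.f.'s. The constant $C$ has not been optimized, so the bounds are informative only in high dimension. For arbitrary increasing functions of independent variables we have placed the optimal agreement probability in $[1/e,\sqrt2-1]$, but have not determined it.
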